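# A Short Proof of Differential Privacy for the Card-Based Hypergeometric Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eriguchi, Shinagawa and Murakami (FUN 2024) showed that $n$ semi-honest parties can compute the sum of their bits under differential privacy with two shuffles, by mixing their input cards with $k$ cards drawn from a balanced deck of $2\ell$ cards. We give a short, self-contained proof of their theorem. Privacy follows by summing one pointwise inequality for the hypergeometric distribution, and no concentration inequality is invoked. The proof covers all parameters of the original theorem and roughly halves the number of draws that it requires. Changing one estimate shows that $\ell=k$ suffices for a suitable $k$. For $0<\epsilon\le1$ and $0<\delta<1/\sqrt e$, this lowers the bound on the number of supplementary cards from $O(\epsilon^{-5}\ln\delta^{-1})$ to $O(\epsilon^{-2}\ln\delta^{-1})$.

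**Keywords and phrases** Card-based cryptography, Differential privacy, Hypergeometric distribution

## 1 Introduction

Card-based protocols let people carry out a secure computation by hand and see why it is secure. Differential privacy [3, 4] limits what the result of a computation reveals about any one input. Eriguchi, Shinagawa and Murakami [5] brought the two together for the binary sum $f(\boldsymbol x)=x_1+\dots+x_n$. Their main protocol $\Pi^{\mathrm{HG}}_{k,\ell}$ adds noise by drawing $k$ cards from a shuffled deck of $\ell$ hearts and $\ell$ clubs. With

$$a=\frac{e^\epsilon-1-\epsilon}{e^\epsilon+1+\epsilon},$$

their main theorem [5, Theorem 4] states that the protocol is $(\epsilon,\delta)$-differentially private whenever $\epsilon>0$, $0<\delta<1/\sqrt e$, and

$$k\ge \frac{4}{a^2}\ln\frac1\delta+\frac2a,\qquad \ell\ge\Big(1+\frac1\epsilon\Big)k. \tag{1}$$

It also gives the mean squared error (MSE) and the cost of the protocol.

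The proof in [5], which is the only one we know of, follows the pattern used for binomial noise in [3]. It splits an event into three parts, bounds a likelihood ratio on one part, and applies Chvátal's tail inequality [2] to another. It then solves a quadratic inequality in $\sqrt k$ to obtain (1). The privacy of this simple protocol thus rests on a concentration theorem proved elsewhere.

### 1.1 Our Results

We prove the full theorem directly from the formula for the noise distribution (Theorem 4). The conditions that come out of the proof are weaker than (1): any $\delta\in(0,1)$ is allowed, and the constant $4$ becomes $2$. The whole proof is in Section 3.

Section 4 gives two further uses of the argument. First, for a suitable $k$ the deck need only contain $2k$ cards, which improves the cost and the error as shown in Table 1. Second, we recover the bound of [5, Proposition 3] for functions of larger sensitivity, under a condition that is implicit there. For completeness, Appendix A treats the two Randomized Response protocols of [5], which are independent of the main theorem.

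**Table 1** Guarantees for $\Pi^{\mathrm{HG}}_{k,\ell}$ with the least admissible $k$ and $\ell$, for $0<\epsilon\le1$ and $0<\delta<1/\sqrt e$.

| Analysis | MSE | # cards | # shuffles |
|---|---|---|---|
| [5] and Theorem 4 | $O(\epsilon^{-4}\ln\delta^{-1})$ | $n+O(\epsilon^{-5}\ln\delta^{-1})$ | 2 |
| Theorem 5 | $O(\epsilon^{-2}\ln\delta^{-1})$ | $n+O(\epsilon^{-2}\ln\delta^{-1})$ | 2 |

### 1.2 Overview of Our Techniques

Let $p(z)$ be the probability of drawing $z$ hearts. We find a single integer $t$ such that

$$p(z)\le e^\epsilon\,p(z-1)+\delta\,p(z+t)\qquad\text{for all }z\in\mathbb Z. \tag{2}$$

Since the numbers $p(z+t)$ add up to $1$, summing (2) over any event gives the inequality that defines differential privacy.

Inequality (2) holds for a simple reason. If $p$ does not rise steeply at $z$, then the first term on the right is already at least $p(z)$. If it does, then $z$ lies far to the left of the center, and $p$ gains a factor $1/\delta$ over the next $t$ steps. Both cases are read off from the ratio $p(z)/p(z-1)$.

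The ingredients have earlier sources. The threshold between the two cases and the factorization $e^\epsilon=\frac{e^\epsilon}{1+\epsilon}\cdot(1+\epsilon)$ are essentially those of [5]. Lovász, Pelikán and Vesztergombi [7, Section 3.8] bound a tail of a row of Pascal's triangle by comparing it term by term with a shifted block. Multiplying consecutive ratios to get a Gaussian estimate is familiar from the de Moivre–Laplace theorem [6, Chapter VII]. Our contribution is to combine these ideas into (2), which replaces the decomposition of events, the tail inequality and the quadratic inequality of [5].

## 2 Preliminaries

### 2.1 Card-based Protocols

Cards show $\heartsuit=1$ or $\clubsuit=0$ and have identical backs. A *complete shuffle* permutes face-down cards by a uniformly random permutation that no party learns. For integers $1\le k\le\ell$, the protocol $\Pi^{\mathrm{HG}}_{k,\ell}$ of [5] runs as follows.

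> **Setup:** Completely shuffle a supplementary deck of $\ell$ hearts and $\ell$ clubs.
>
> **Input:** Party $i$ lays down a face-down card encoding $x_i\in\{0,1\}$.
>
> **Insertion:** Add the first $k$ cards of the deck to the $n$ input cards.
>
> **Shuffle:** Completely shuffle these $n+k$ cards.
>
> **Output:** Turn these cards over. If $y$ of them are hearts, output $y-k/2$.

### 2.2 Differential Privacy

Distributions $\mathcal D_1,\mathcal D_2$ are *$(\epsilon,\delta)$-DP close* if $\mathcal D_1(S)\le e^\epsilon\mathcal D_2(S)+\delta$ for every event $S$. Input vectors are *$T$-neighboring* if they agree on the set $T$ of parties and differ in at most one coordinate. The view $\mathsf{View}_T(\boldsymbol x)$ of a semi-honest coalition $T$ consists of its inputs and the card faces that it sees.

▶ **Definition 1** ([5], following [1]). *A protocol is $(\epsilon,\delta)$-differentially private if $\mathsf{View}_T(\boldsymbol x)$ and $\mathsf{View}_T(\boldsymbol x')$ are $(\epsilon,\delta)$-DP close for every set $T$ of at most $n-1$ parties and all $T$-neighboring $\boldsymbol x,\boldsymbol x'$.*

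The MSE of a protocol $\Pi$ is $\max_{\boldsymbol x}\mathbb E\big[(\Pi(\boldsymbol x)-f(\boldsymbol x))^2\big]$, where $\Pi(\boldsymbol x)$ is its output.

## 3 The Protocol Based on the Hypergeometric Distribution

Throughout Sections 3 and 4, we assume $1\le k\le\ell$ and write $m=k+1$.

▶ **Definition 2.** *The distribution $\mathrm{HG}(2\ell,\ell,k)$ of the number of hearts among the $k$ inserted cards has mass function $p(z)=\binom{\ell}{z}\binom{\ell}{k-z}\big/\binom{2\ell}{k}$ for $0\le z\le k$, and $p(z)=0$ otherwise.*

We use only the symmetry $p(z)=p(k-z)$ and the ratio

$$\frac{p(z)}{p(z-1)}=\frac{m-z}{z}\cdot\frac{(m-z)+(\ell-k)}{z+(\ell-k)}\qquad(1\le z\le k). \tag{3}$$

We first measure how much $p$ grows to the left of its center.

▶ **Lemma 3.** *Let $h\ge0$ be real and $t=\lfloor h\rfloor$. For every integer $z$ with $0\le z\le m/2-h$,*
$$p(z)\le e^{-2h(h-1)/m}\,p(z+t).$$

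**Proof.** For $1\le j\le t$, put $u=1-2(z+j)/m$, so that $0\le 2(h-j)/m\le u<1$. At the point $z+j\le m/2$, the second factor in (3) is at least $1$, and the first is $\frac{1+u}{1-u}=e^{2(u+u^3/3+\cdots)}\ge e^{4(h-j)/m}$. Multiplying these $t$ ratios and putting $\theta=h-t\in[0,1)$ gives

$$\ln\frac{p(z+t)}{p(z)}\ge\frac4m\sum_{j=1}^t(h-j)=\frac2m\big(h(h-1)+\theta(1-\theta)\big)\ge\frac{2h(h-1)}{m}.\qquad ◀$$

▶ **Theorem 4.** *Let $\epsilon>0$, $0<\delta<1$ and $a=\frac{e^\epsilon-1-\epsilon}{e^\epsilon+1+\epsilon}$. Let $k,\ell$ be integers with*

$$k+1\ge\frac{2}{a^2}\ln\frac1\delta+\frac2a,\qquad \ell\ge\Big(1+\frac1\epsilon\Big)k. \tag{4}$$

*Then $\Pi^{\mathrm{HG}}_{k,\ell}$ is $(\epsilon,\delta)$-differentially private. It uses $n+2\ell$ cards and two shuffles, and its MSE is $\frac{k(2\ell-k)}{4(2\ell-1)}$.*

**Proof.** First, we prove (2) with $h=am/2$ and $t=\lfloor h\rfloor$. We may assume $0\le z\le k$, since otherwise $p(z)=0$.

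- If $z\ge m/2-h=(1-a)m/2$, then the first factor in (3) is at most $\frac{1+a}{1-a}=\frac{e^\epsilon}{1+\epsilon}$, and the second is at most $\frac{\ell}{\ell-k}\le1+\epsilon$. Hence $p(z)\le e^\epsilon p(z-1)$.
- If $z<m/2-h$, then Lemma 3 gives $p(z)\le\delta\,p(z+t)$, because $2h(h-1)/m=a^2m/2-a\ge\ln(1/\delta)$ by (4).

Next, we deduce privacy. Fix $T$-neighboring inputs $\boldsymbol x,\boldsymbol x'$ and a set $S$ of views. Given that $y$ hearts are opened, a view consists of the inputs of $T$ and a uniformly random arrangement of $y$ hearts and $n+k-y$ clubs. The probability $g(y)$ that such a view lies in $S$ is therefore the same for $\boldsymbol x$ and $\boldsymbol x'$. Set $g(y)=0$ outside $0\le y\le n+k$. If $f(\boldsymbol x')=f(\boldsymbol x)+1$, then (2) and $0\le g\le1$ give

$$\begin{aligned}
\Pr[\mathsf{View}_T(\boldsymbol x)\in S]&=\sum_z p(z)\,g(f(\boldsymbol x)+z)\\
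&\le e^\epsilon\sum_z p(z-1)\,g(f(\boldsymbol x)+z)+\delta\sum_z p(z+t)\\
&=e^\epsilon\Pr[\mathsf{View}_T(\boldsymbol x')\in S]+\delta .
\end{aligned}$$

If $f(\boldsymbol x')=f(\boldsymbol x)-1$, use instead $p(z)\le e^\epsilon p(z+1)+\delta p(z-t)$, which is (2) at the point $k-z$. If the sums are equal, the views have the same distribution.

Finally, the numbers of cards and shuffles are visible in the protocol, and the MSE is the usual variance computation. Let $\sigma_i=1$ if the $i$-th card of the shuffled deck is a heart, and $\sigma_i=-1$ otherwise. Since $\sigma_1+\dots+\sigma_{2\ell}=0$, symmetry gives $\mathbb E[\sigma_i\sigma_j]=-1/(2\ell-1)$ for $i\ne j$. The error of the output is $(\sigma_1+\dots+\sigma_k)/2$, and its mean square is

$$\frac14\Big(k-\frac{k(k-1)}{2\ell-1}\Big)=\frac{k(2\ell-k)}{4(2\ell-1)}.\qquad ◀$$

Condition (1) implies (4), so Theorem 4 contains [5, Theorem 4]. The asymptotic card count stated there follows at once. For $\delta<1/\sqrt e$, the least $k$ allowed by either condition is $O(a^{-2}\ln\delta^{-1})$, and $1/a\le 2e^\epsilon/(e^\epsilon-1-\epsilon)$. The least $\ell$ therefore satisfies

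$$2\ell=O\left(\Big(1+\frac1\epsilon\Big)\frac{e^{2\epsilon}}{(e^\epsilon-1-\epsilon)^2}\ln\frac1\delta\right).$$

The formula in [5] has $1/\epsilon$ in place of $1+1/\epsilon$. The two agree for bounded $\epsilon$, which is how that formula must be read, since it tends to $0$ as $\epsilon\to\infty$.

## 4 Further Consequences

### 4.1 Reducing the Number of Cards

The deck is made large in (4) only to control the second factor in (3). That factor can also be bounded with no condition beyond $\ell\ge k$.

▶ **Theorem 5.** *Let $\epsilon>0$, $0<\delta<1$ and $b=\tanh(\epsilon/4)$. The conclusions of Theorem 4 hold for all integers $k,\ell$ with*

$$\ell\ge k\ge\frac{2}{b^2}\ln\frac1\delta+\frac2b-1 .$$

**Proof.** Repeat the proof of Theorem 4 with $b$ in place of $a$. Only the first case changes. There $m-z\le\frac{1+b}{1-b}\,z=e^{\epsilon/2}z$. Since also $\ell-k\le e^{\epsilon/2}(\ell-k)$, each of the two factors in (3) is at most $e^{\epsilon/2}$. ◀

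For $\epsilon\le1$ we have $b=\Theta(\epsilon)$. Taking $\ell=k$ as small as possible gives the last row of Table 1, because the MSE is then $k^2/(8k-4)\le(k+1)/8$. For example, at $\epsilon=0.5$ and $\delta=10^{-6}$, condition (1) asks for more than $140{,}000$ supplementary cards, while Theorem 5 asks for $3{,}604$.

### 4.2 Functions of Larger Sensitivity

Suppose that an integer-valued function $F$ changes by at most $\Delta\ge1$ when one input changes, where $\Delta$ is an integer.

▶ **Proposition 6.** *Let $k<\ell$, $\alpha\ge\ell/(\ell-k)$, $\beta>1$ and $c=(\beta-1)/(\beta+1)$. Assume that $s:=ck/2-\Delta\ge0$, $\epsilon\ge\Delta\ln(\alpha\beta)$ and $\delta\ge e^{-2s^2/k}$. Let $Z$ have distribution $\mathrm{HG}(2\ell,\ell,k)$. Then $F(\boldsymbol x)+Z$ and $F(\boldsymbol x')+Z$ are $(\epsilon,\delta)$-DP close whenever $\boldsymbol x,\boldsymbol x'$ differ in at most one coordinate.*

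**Proof.** Put $h=cm/2-\Delta+1\ge s+1$ and $t=\lfloor h\rfloor$. By symmetry, assume that $d=F(\boldsymbol x')-F(\boldsymbol x)\ge0$. Let $0\le z\le k$.

If $z\ge m/2-h$, then the $d\le\Delta$ points $z,z-1,\dots,z-d+1$ are all at least $(1-c)m/2$. The ratio (3) is at most $\beta\alpha$ at each of them, so $p(z)\le e^\epsilon p(z-d)$.

Otherwise, Lemma 3 gives $p(z)\le\delta p(z+t)$, because $h(h-1)/m\ge s(s+1)/(k+1)\ge s^2/k$, where we use $s\le k$.

Thus $p(z)\le e^\epsilon p(z-d)+\delta p(z+t)$ for all $z$, and we sum over the event. ◀

This is the bound of [5, Proposition 3]. The condition $s\ge0$ is not stated there, but the tail inequality applied in its proof needs it. It cannot simply be dropped, since for $\Delta>k$ the two distributions can have disjoint supports.

## References

1. Amos Beimel, Kobbi Nissim, and Eran Omri. Distributed private data analysis: Simultaneously solving how and what. In *CRYPTO 2008*, pages 451–468, 2008.
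2. Václav Chvátal. The tail of the hypergeometric distribution. *Discrete Mathematics*, 25(3):285–287, 1979.
3. Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT 2006*, pages 486–503, 2006.
4. Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, pages 265–284, 2006.
5. Reo Eriguchi, Kazumasa Shinagawa, and Takao Murakami. Card-based cryptography meets differential privacy. In *FUN 2024*, LIPIcs 291, pages 12:1–12:20, 2024.
6. William Feller. *An Introduction to Probability Theory and Its Applications*, volume 1. Wiley, third edition, 1968.
7. László Lovász, József Pelikán, and Katalin Vesztergombi. *Discrete Mathematics: Elementary and Beyond*. Springer, 2003.

## A The Protocols Based on Randomized Response

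Nothing above depends on this appendix, which proves the privacy and error bounds of [5, Theorems 5 and 6] together. The privacy argument is that of [5] in condensed form. The error is computed with signs, which avoids a case analysis of covariances.

Here a deck is a completely shuffled sequence of $k$ hearts and $\ell-k$ clubs, and $\rho=k/\ell$. Party $i$ privately reads a card $r_i$ and publishes $y_i=x_i\oplus r_i$. The output is $(\sum_i y_i-n\rho)/(1-2\rho)$. In $\Pi^{\mathrm{RR}}_{k,\ell}$ each party reads from its own deck, for a total of $n(\ell+1)$ cards and $n$ shuffles. In $\Pi^{\mathrm{RR}'}_{k,\ell}$ party $i$ reads the $i$-th card of a common deck, for a total of $n+\ell$ cards and one shuffle.

▶ **Theorem 7** ([5]). *Let $\epsilon>0$ and $\alpha=n/\ell$.*

*(i) If $\frac1{e^\epsilon+1}\le\rho\le\frac{e^\epsilon+2}{3(e^\epsilon+1)}$, then $\Pi^{\mathrm{RR}}_{k,\ell}$ is $(\epsilon,0)$-differentially private, with MSE*
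$$\frac{n\rho(1-\rho)}{(1-2\rho)^2}\le\frac{n(e^\epsilon+2)(2e^\epsilon+1)}{(e^\epsilon-1)^2}.$$

*(ii) If $\alpha\le\frac{e^\epsilon-1}{5e^\epsilon}$ and $\frac{1+\alpha e^\epsilon}{e^\epsilon+1}\le\rho\le\frac{1+2\alpha e^\epsilon}{e^\epsilon+1}$, then $\Pi^{\mathrm{RR}'}_{k,\ell}$ is $(\epsilon,0)$-differentially private, with MSE at most*
$$\frac{25n(1+2\alpha e^\epsilon)(1-2\alpha)(1+4\alpha)e^\epsilon}{(e^\epsilon-1)^2}.$$

**Proof.** Suppose that the inputs differ at $i\notin T$, and condition on all $r_j$ with $j\ne i$. Then $y_i$ is the only random part of the view, and changing $x_i$ exchanges its two probabilities. It suffices to show that the conditional odds of $r_i=1$ lie in $[e^{-\epsilon},e^\epsilon]$.

In (i), the odds are $\rho/(1-\rho)\in[e^{-\epsilon},1)$. In (ii), fewer than $n$ cards have been removed from the deck, so the odds lie between $\frac{\rho-\alpha}{1-\rho}$ and $\frac{\rho}{1-\rho-\alpha}$. The first quantity is at least $e^{-\epsilon}$ by the lower bound on $\rho$. The second is positive and at most $e^\epsilon$, because $(e^\epsilon+1)\rho\le1+2\alpha e^\epsilon\le(1-\alpha)e^\epsilon$.

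With $\tau_i=1-2x_i\in\{\pm1\}$, the error of the output is $\sum_i\tau_i(r_i-\rho)/(1-2\rho)$. In (i), independence gives the stated MSE. In (ii), the cards of the deck have constant sum, so distinct $r_i$ have covariance $-\rho(1-\rho)/(\ell-1)$. The MSE is therefore

$$\frac{\rho(1-\rho)}{(1-2\rho)^2}\cdot\frac{n\ell-(\sum_i\tau_i)^2}{\ell-1}\le(1+4\alpha)\,\frac{n\rho(1-\rho)}{(1-2\rho)^2}.$$

The function $\rho(1-\rho)/(1-2\rho)^2$ increases on $[0,1/2)$. Substituting the upper bound on $\rho$ gives both estimates, where in (ii) we use $e^\epsilon-1-4\alpha e^\epsilon\ge(e^\epsilon-1)/5$. ◀

The interval allowed for $k$ has length at least $1$ if $\ell\ge3(e^\epsilon+1)/(e^\epsilon-1)$ in (i), and if $n\ge2$ in (ii). Under these conditions, the least admissible $\ell$ gives $O(ne^\epsilon/(e^\epsilon-1))$ cards for both protocols.
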